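# A Spectral Analysis of Norm-Bounded Multi-layer Perceptrons: Near-Parametric Rates and the Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regression rate over multi-layer perceptrons with an analytic activation, bounded weight norms and unlimited width. Consider $N$ hidden layers in dimension $d$, with spectral norms at most polynomial in $d$. For sample sizes $d^{\omega(1)}\le \ell\le \exp(d^{o(1)})$, the minimax risk is

$$
\frac1\ell\,\exp\left((1+o(1))\Big(\frac{\log \ell}{N}\Big)^{\frac N{N+1}}(\log d)^{\frac1{N+1}}\right).
$$

The rate is nearly parametric and free of the curse of dimensionality, and it changes with every added layer. Under Frobenius norm bounds the depth may also grow polynomially with $d$, and the rate becomes $\ell^{-1+\Theta(1/\log\log_d\ell)}$. On the same classes, no linear estimator does better than $\ell^{-1/2-o(1)}$. The proofs rest on sharp eigenvalue estimates for the kernels defined by the hidden layers, valid for all admissible weights and all input distributions.

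## Introduction

Norm constraints on the weights are a standard way to control neural networks that have more parameters than there are observations. They typically give risk bounds of order $\ell^{-1/2}$ for $\ell$ samples.

Scetbon and Harchaoui [14] obtained much faster rates from the smoothness of the activation. For entire activations, they embed all multi-layer perceptrons (MLPs) of a given depth in the reproducing kernel Hilbert space of one dot product kernel. The norm in this *Hilbertian envelope* is controlled by the spectral norms of the weights. Eigenvalue estimates then give rates such as $(\log \ell)^{d-1}/\ell$ at any width.

Two questions remain. These rates exceed one until $\ell$ is exponential in $d$, so they do not show whether smoothness helps in high dimension. They also keep the same form at every depth, so they do not show the statistical cost of a layer.

We answer both questions by studying the kernel

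$$
K_h(x,x')=\langle h(x),h(x')\rangle \tag{1}
$$

defined by the last hidden layer $h$ of each individual network. Its eigenvalues decay faster than any power, with constants polynomial in $d$ and independent of the width. We find the worst-case decay at each fixed depth, including the constant in the exponent, and deduce the minimax rate. Table 1 collects the results.

The upper bounds come from a simple observation. Under a norm constraint, few neurons can have large incoming weights. The other neurons see only a short interval of the activation, on which it is very close to a polynomial. The main work is to follow this splitting through the layers without losing the leading constant. We do so with a quasi-norm that measures low-rank approximability and is submultiplicative under tensor products.

Sec. 1 defines the classes of networks. Sec. 2 states the eigenvalue estimates and their consequences for pruning and metric entropy. Sec. 3 gives the minimax rates, and Sec. 4 discusses examples and kernel methods. All proofs are in the Appendix.

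| Class | Worst-case eigenvalue $\mu_m$ | Minimax risk, $\ell=d^\gamma$ | Linear estimators |
|---|---|---|---|
| $\mathcal W_N$: depth $N$, unit weight-decay ball | $m^{-(N+o(1))(\log_d m)^{1/N}}$ | $\ell^{-1}d^{(1+o(1))(\gamma/N)^{N/(N+1)}}$ | $\ge \ell^{-1/2-o(1)}$ |
| $\mathcal S_N$: depth $N$, polynomial spectral norms | same | same | $\ge \ell^{-o(1)}$ |
| $\mathcal D$: polynomial depth and Frobenius norms | $m^{-\Theta(\log\log_d m)}$ | $\ell^{-1+\Theta(1/\log\gamma)}$ | $\ge \ell^{-o(1)}$ |

*Table 1: Summary for $m$ and $\ell$ between $d^{\omega(1)}$ and $\exp(d^{o(1)})$.*

**Related work.**

*Norm-based bounds.* Bounds with little or no dependence on the width were developed in [10, 2, 7]. Vardi, Shamir and Srebro [19] showed that spectral norms alone suffice for one hidden layer with a sufficiently smooth activation, and for deep networks with power activations. All these bounds decay like $\ell^{-1/2}$. We show that a polynomial dependence on $d$ buys every exponent below one.

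*Spectra of neural kernels.* The kernels in [14, 3, 8] are fixed before the data are seen. For ReLU and many other finitely smooth activations, their eigenvalue decay does not depend on the depth [3, 8]. The kernel (1) depends on the weights, and our estimates apply in particular to trained weights.

*Fast rates by compression.* The route from eigenvalues of (1) to compression and then to fast rates is due to Suzuki [15] and to Suzuki, Abe and Nishimura [16]. In those works the eigenvalue decay is a hypothesis. Here it follows from the norm constraint.

*Compression of smooth networks.* Recent work [20, 21] compresses smooth networks to widths that are powers of $\log(1/\varepsilon)$, with an exponent that grows with the dimension. Our widths are at most $d^{C(\eta)}\varepsilon^{-\eta}$ for every $\eta>0$.

*Tools.* Our quasi-norm is a variant of those used for approximation numbers of operators [13]. Pruning uses the sparsification theorem of de Carli Silva, Harvey and Sato [4], which extends that of Batson, Spielman and Srivastava. The lower bounds use the classical emulation of monomials by finite differences of an activation [9].

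## 1 Norm-Bounded Networks and their Feature Kernels

**Activation.** Throughout, $\sigma:\mathbb R\to\mathbb R$ is smooth and not affine, and for some $A\ge1$

$$
|\sigma^{(k)}(u)|\le k!\,A^{k-1}\qquad(k\ge1,\ u\in\mathbb R). \tag{2}
$$

In particular $\sigma$ is $1$-Lipschitz.

**Networks.** Inputs lie on the unit sphere $S^{d-1}$, with $d\ge2$. A network with $N\ge1$ hidden layers is

$$
h_0(x)=x,\qquad h_j(x)=\sigma(W_jh_{j-1}(x)+b_j)-\sigma(b_j),\qquad f(x)=W_{N+1}h_N(x)+b_{N+1},
$$

where $\sigma$ acts coordinatewise and $W_{N+1}$ is a row vector. This is the usual MLP with biases, written after subtracting from each layer its value at $x=0$. The weights are unchanged by this rewriting, and $b_{N+1}=f(0)$.

**Norm constraints.** Write $\|W\|$ for the spectral norm and $\|W\|_F$ for the Frobenius norm. Fix $\kappa\ge1$ and put $R=d^\kappa$. In the following classes the widths and the hidden biases are unrestricted.

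- $\mathcal S_N$ consists of the networks with at most $N$ hidden layers, $|b_{N+1}|\le R$, and $\|W_i\|\|W_{i+1}\|\cdots\|W_j\|\le R$ for all $i\le j$.
- $\mathcal D$ consists of the networks in $\mathcal S_{\lfloor R\rfloor}$ with $\|W_j\|_F\le R$ for all $j$.
- $\mathcal W_N$ consists of the networks with at most $N$ hidden layers, zero output bias, and $\sum_j\|W_j\|_F^2\le1$.

Thus $\mathcal W_N\subset\mathcal S_N$, and $\mathcal W_N\subset\mathcal D$ when $N\le R$.

**Integral operator.** For a probability measure $\nu$ on the sphere, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues, with multiplicity, of the integral operator of $K_h$ on $L_2(\nu)$. The nonzero ones are those of the matrix $\int hh^\top d\nu$. For a class $\mathcal F$, let $\mu_m(\mathcal F)$ be the supremum of $\mu_m$ over all networks in $\mathcal F$ and all $\nu$.

**Conventions.** Positive constants $c,C$ depend only on $\sigma,A,\kappa$, and also on $N$ in fixed-depth statements. In all upper bounds, the $o(1)$ terms are uniform over $d\ge2$ and over the class. We set

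$$
\Psi_N(\gamma)=(\gamma/N)^{N/(N+1)}.
$$

## 2 Eigenvalue Decay of Feature Kernels on the Sphere

The decay we find is faster than polynomial and slower than geometric, so it lies between two of the regimes of [14].

**Fixed depth.** The upper bound needs only spectral norms, and it is already attained in the unit weight-decay ball.

**Theorem 2.1.** *Fix $N$ and write $m=d^s$. As $s\to\infty$,*

$$
\log_d\mu_m(\mathcal S_N)\le-(1-o(1))\,N s^{1+1/N}.
$$

*If moreover $\log s=o(\log d)$, then $\log_d\mu_m(\mathcal W_N)\ge-(1+o(1))\,Ns^{1+1/N}$.*

**Growing depth.** The exponent $1+1/N$ tends to one with the depth. Nevertheless, the decay stays faster than polynomial.

**Theorem 2.2.** *For $m=d^s$ with $s\ge C$, we have $\log_d\mu_m(\mathcal D)\le-c\,s\log s$. If moreover $s\le d^{1/3}$, then $\log_d\mu_m(\mathcal D)\ge-C\,s\log s$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix D.

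**Approximation of the networks.** Let $H(\mathcal F,\varepsilon)$ be the logarithm of the least number of sup-norm balls of radius $\varepsilon$, centered in $\mathcal F$, that cover $\mathcal F$. To *prune* a network means to keep a subset of the neurons in each layer and recompute the weights between them, with no constraint on the new norms.

**Theorem 2.3.** *Let $\varepsilon=d^{-\gamma/2}$ with $\gamma\ge C$, and set*

$$
\Phi(\gamma)=\begin{cases}(1+o(1))\,\Psi_N(\gamma)&\text{for }\mathcal F=\mathcal S_N,\ N\text{ fixed},\\ C\gamma/\log\gamma&\text{for }\mathcal F=\mathcal D,\end{cases} \tag{3}
$$

*where $o(1)$ refers to $\gamma\to\infty$. Every network in $\mathcal F$ can be pruned to width at most $d^{\Phi(\gamma)}$ with uniform error at most $\varepsilon$. Moreover $H(\mathcal F,\varepsilon)\le d^{\Phi(\gamma)}$.*

The proof is in Appendix C.

## 3 Statistical Bounds for Least-Squares over Networks

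**Learning from data.** We observe $\ell$ independent pairs with $x_i\sim\nu$ and $y_i=f_\rho(x_i)+\xi_i$. The noise variables $\xi_i$ are standard Gaussian and independent of the inputs. Write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. The minimax risk is

$$
\mathfrak R_\ell(\mathcal F)=\inf_{\hat f}\ \sup_{\nu}\ \sup_{f_\rho\in\mathcal F}\ \mathbb E\|\hat f-f_\rho\|_\nu^2 .
$$

A *least-squares estimator* over $\mathcal F$ is a measurable choice of $\hat f\in\mathcal F$ whose mean squared training error is within $1/\ell$ of the infimum over $\mathcal F$. We write $\ell=d^\gamma$.

**Upper rates.** The target need not be a network, and $\nu$ is arbitrary.

**Theorem 3.1.** *Let $\mathcal F$ be $\mathcal S_N$ or $\mathcal D$, and let $\gamma\ge C$. For every $\nu$, every $f_\rho$ with $\|f_\rho\|_\infty\le2R$, and every least-squares estimator over $\mathcal F$,*

$$
\mathbb E\|\hat f-f_\rho\|_\nu^2\le2\inf_{f\in\mathcal F}\|f-f_\rho\|_\nu^2+\frac{d^{\Phi(\gamma)}}{\ell},
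$$

*with $\Phi$ of the form (3).*

In particular, for every $\eta\in(0,1]$ and all $d$ and $\ell$,

$$
\mathfrak R_\ell(\mathcal D)\le d^{\exp(C/\eta)}\,\ell^{-1+\eta}.
$$

For $\gamma\ge e^{C/\eta}$ this follows from the theorem. For smaller $\gamma$ it follows, after enlarging $C$, from the bound $\|f\|_\infty\le 2R$ on the class.

**Lower rates.** The next bounds hold already for the uniform distribution on the sphere.

**Theorem 3.2.** *Fix $N$. As $\gamma\to\infty$, uniformly over $d\ge\gamma$,*

$$
\log_d\big(\ell\,\mathfrak R_\ell(\mathcal W_N)\big)\ge(1-o(1))\Big(1-\frac N{N+1}\log_d\gamma\Big)\Psi_N(\gamma).
$$

*For $C\le\gamma\le\sqrt d$, we also have $\log_d(\ell\,\mathfrak R_\ell(\mathcal D))\ge c\,\gamma/\log\gamma$.*

Both theorems are proved in Appendix E. At fixed depth their exponents differ by a factor of at most $N+1+o(1)$ up to $\ell=d^d$. When $\log\gamma=o(\log d)$ they agree.

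**Corollary 3.1.** *Fix $N$ and suppose $d^{\omega(1)}\le\ell\le\exp(d^{o(1)})$. For every class $\mathcal F$ with $\mathcal W_N\subset\mathcal F\subset\mathcal S_N$,*

$$
\mathfrak R_\ell(\mathcal F)=\frac1\ell\exp\left((1+o(1))\Big(\frac{\log \ell}{N}\Big)^{\frac N{N+1}}(\log d)^{\frac1{N+1}}\right).
$$

*In the same range, $\mathfrak R_\ell(\mathcal D)=\ell^{-1+\Theta(1/\log\log_d\ell)}$.*

## 4 Examples and Consequences for Deep Nets

**Activations.** By Cauchy's estimates, (2) holds whenever $\sigma$ is $1$-Lipschitz and $\sigma'$ is bounded and holomorphic on a strip around the real axis. This covers tanh, the logistic function, softplus and sine. It also covers Swish, GELU and erf after division by their Lipschitz constants. The activation need not be entire.

**Hilbertian envelopes and other kernel methods.** An estimator is *linear* if $\hat f=\sum_iy_i\varphi_i$, where the functions $\varphi_i$ depend only on the inputs. Regularized least-squares is linear for any kernel and any regularization parameter chosen without the labels.

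**Proposition 4.1.** *Let $\nu$ be uniform and $d^{\omega(1)}\le\ell\le\exp(d^{o(1)})$. Every linear estimator has worst-case risk at least $\ell^{-1/2-o(1)}$ over $\mathcal W_1$, and at least $\ell^{-o(1)}$ over $\mathcal S_1\cap\mathcal D$.*

The proof, in Appendix F, is a version of the known difficulty of learning one neuron with a fixed kernel [22, 6]. We include it to show that no choice of envelope gives the rates of Sec. 3.

**Rates and depth.** The extremal networks explain the exponent $N/(N+1)$. Each of their layers forms all products of $k$ features of the previous layer. After $N$ layers they span about $d^{k^N}$ monomials, and the norm constraint limits the squared amplitude to about $d^{-Nk^{N+1}}$. These directions rise above the noise level when $Nk^{N+1}$ is at most about $\gamma$. The largest such $k$ gives $k^N\approx\Psi_N(\gamma)$.

**Networks without biases.** The MLPs of [14] have no biases. For all the activations listed above, the lower bounds of Sec. 2 and Sec. 3 hold for such networks too; see Remark 1 in Appendix D.

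**ReLU networks.** By homogeneity, a ReLU neuron with small weights is as nonlinear as one with large weights. For one hidden layer with weight decay on the unit ball, the minimax rate is $\ell^{-(d+3)/(2d+3)}$ up to logarithms [12]. This exponent tends to $1/2$ with the dimension, whereas ours tends to one.

**Conclusion.** Norm-bounded analytic networks can be learned at a nearly parametric rate from polynomially many samples, at any width, and the loss relative to $1/\ell$ is governed by the depth. The result is statistical, and we give no efficient algorithm for the least-squares problem. It does not cover infinite-width limits in which the weight norms diverge. The leading constants for $\mathcal D$, and for fixed depth when $\log\ell$ is a power of $d$, remain open.

# Appendix

**Outline.** Sec. A introduces the quasi-norm and treats one layer. Sec. B derives the eigenvalue upper bounds, and Sec. C the pruning and entropy bounds. Sec. D constructs the extremal networks. Sec. E and Sec. F contain the statistical arguments.

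## A Low-Rank Approximation of Vector-Valued Maps

### A.1 Basic notions

For a bounded map $h:S^{d-1}\to\mathbb R^m$, put $\|h\|_\infty=\sup_x\|h(x)\|_2$. Let $\operatorname{rank}h$ be the dimension of the span of its values. For real $n\ge0$ define

$$
a_n(h)=\inf\{\|h-g\|_\infty:\operatorname{rank}g\le n\}.
$$

The infimum is attained at $g=Ph$ for some orthogonal projection $P$. By the min-max principle, the eigenvalues of $K_h$ satisfy, for every $\nu$,

$$
\mu_{n+1}\le a_n(h)^2\qquad(n=0,1,\dots). \tag{4}
$$

For $\theta\ge0$ and $p=1/(1+\theta)$, define

$$
|h|_\theta=\inf\Big(\sum_\alpha(\operatorname{rank}g_\alpha)^{1-p}\,\|g_\alpha\|_\infty^p\Big)^{1/p}.
$$

The infimum runs over finite or countable decompositions $h=\sum_\alpha g_\alpha$ into nonzero maps. When the sum is finite, the decomposition converges absolutely and uniformly.

We also use the coordinatewise norm $[h]=(\sum_i\sup_xh_i(x)^2)^{1/2}$, which dominates $\|h\|_\infty$.

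**Lemma 1.**

*(a) We have $\|h\|_\infty\le|h|_\theta\le(\operatorname{rank}h)^\theta\|h\|_\infty$, and $|\cdot|_\theta^p$ is countably subadditive. If $B$ is a $k$-linear map of norm at most $\beta$, then $|B(h,\dots,h)|_\theta\le\beta|h|_\theta^k$.*

*(b) For $n>0$, $a_n(h)\le|h|_\theta\,n^{-\theta}$.*

*(c) If $\|h\|_\infty\le K$ and $a_n(h)\le Kn^{-\theta-1/4}$ for all $n\ge1$, then $|h|_\theta\le(25(1+\theta))^{1+\theta}K$.*

*(d) For $\theta\ge1$ and $n\ge1$, there is an orthogonal projection $P$ of rank at most $n$ such that $[W(h-Ph)]\le12\|W\|\,|h|_\theta\,n^{1/2-\theta}$ for every matrix $W$.*

*Proof.* (a) The first two claims follow from the definition and $p\le1$. For the third, expand $B(h,\dots,h)$ along a decomposition of $h$. The term $B(g_{\alpha_1},\dots,g_{\alpha_k})$ has rank at most $\prod_i\operatorname{rank}g_{\alpha_i}$ and norm at most $\beta\prod_i\|g_{\alpha_i}\|_\infty$. The resulting sum factorizes.

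(b) Take a decomposition with ranks $r_\alpha$ and norms $t_\alpha$. Put $Q=\sum r_\alpha^{1-p}t_\alpha^p$ and $\lambda=(Q/n)^{1/p}$. The terms with $t_\alpha>\lambda r_\alpha$ have total rank at most $\lambda^{-p}Q=n$. The other terms have total norm at most $\lambda^{1-p}Q=Q^{1/p}n^{-\theta}$.

(c) Let $P_i$ attain $a_{2^i}(h)$, and write $h=P_0h+\sum_{i\ge0}(P_{i+1}-P_i)h$. The $i$-th difference has rank at most $3\cdot2^i$ and norm at most $2a_{2^i}(h)$. Since $\theta p=1-p$ and $1-2^{-p/4}\ge p/8$,

$$
|h|_\theta^p\le K^p\Big(1+3\sum_{i\ge0}2^{-ip/4}\Big)\le\frac{25}pK^p .
$$

(d) Suppose $g$ takes values in the range of an orthogonal projection $\Pi$. Then $g_i(x)^2\le\Pi_{ii}\|g\|_\infty^2$. Summing over $i$ gives $[g]\le\sqrt{\operatorname{rank}g}\,\|g\|_\infty$.

Let $P_i$ attain $a_{2^in}(h)$ and take $P=P_0$. Telescoping as in (c) and using (b),

$$
[W(h-Ph)]\le2\sqrt3\,\|W\|\,|h|_\theta\sum_{i\ge0}(2^in)^{1/2-\theta}\le12\|W\|\,|h|_\theta\,n^{1/2-\theta}.\qquad\square
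$$

### A.2 One layer

For a bias vector $b$, the nonlinear part of a layer is the coordinatewise map

$$
\psi(u)=\sigma(u+b)-\sigma(b)-\sigma'(b)u .
$$

By (2), for $|u|<1/A$ its coordinates have expansions $\psi_i(u)=\sum_{k\ge2}c_{ik}u^k$ with $|c_{ik}|\le A^{k-1}$.

**Lemma 2.** *Suppose $|Y|_\theta\le K$, $\|T\|_F\le F$ and $\sqrt n\ge2^{1+\theta}AFK$. Then*

$$
a_{2n}(\psi(TY))\le2^{1+\theta}AF^2K^2\,n^{-\theta-1/2}.
$$

*Proof.* At most $n$ rows of $T$ have norm greater than $r=F/\sqrt n$. The corresponding coordinates of $\psi(TY)$ form a map of rank at most $n$.

Let $I$ index the remaining rows $T_i$, and let $Z$ be the part of $\psi(TY)$ on these coordinates. The hypothesis says $(ArK)^p\le1/2$. Hence the Taylor series converge, and $Z=\sum_{k\ge2}B_k(Y,\dots,Y)$ with

$$
B_k(y_1,\dots,y_k)=\Big(c_{ik}\prod_{l=1}^k\langle T_i,y_l\rangle\Big)_{i\in I}.
$$

Bounding $k-1$ of the factors by $r\|y_l\|$ shows that $B_k$ has norm at most $F(Ar)^{k-1}$. By Lemma 1(a),

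$$
|Z|_\theta^p\le(FK)^p\sum_{k\ge2}(ArK)^{(k-1)p}\le2\,(ArFK^2)^p .
$$

Now apply Lemma 1(b) to $Z$. $\square$

## B Upper Bounds on the Eigenvalues

### B.1 Proof of the upper bound in Theorem 2.1

**Proposition B.1.** *Uniformly over $d\ge2$ and over networks in $\mathcal S_N$, the $j$-th hidden layer satisfies*

$$
\log_da_{d^s}(h_j)\le-(1-o(1))\,\frac j2\,s^{1+1/j}\qquad(s\to\infty), \tag{5}
$$

$$
\log_d|h_j|_\theta\le(1+o(1))\,\frac12\Big(\frac{2\theta}{j+1}\Big)^{j+1}\qquad(\theta\to\infty). \tag{6}
$$

*Proof.* We use induction on $j$. Since $d\ge2$, constants and fixed powers of $R$ contribute $O(1)$ to logarithms in base $d$.

*Step 1: (5) holds for $j=1$.* Put $n=d^s/2$. As $\|W_1\|_F\le R\sqrt d$, at most $n$ rows of $W_1$ have norm greater than $r=R\sqrt{d/n}$. Keep those neurons.

Replace every other neuron by its Taylor polynomial of degree $k=\lfloor s\rfloor-2$. Together these polynomials form a map of rank at most $d+\dots+d^k\le2d^k\le n$. The remainder for a row $w$ is at most $(Ar)^k|\langle w,x\rangle|$. Therefore

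$$
a_{d^s}(h_1)\le R(Ar)^k=d^{-s^2/2+O(s)}.
$$

*Step 2: (5) implies (6).* Fix $\eta\in(0,1)$ and put $\theta'=\theta+1/4$. For $n=d^s$ with $s\ge s_0(\eta)$, (5) gives

$$
\log_d\big(n^{\theta'}a_n(h_j)\big)\le\sup_{s\ge0}\Big\{\theta's-(1-\eta)\frac j2s^{1+1/j}\Big\}=\frac{(1-\eta)^{-j}}2\Big(\frac{2\theta'}{j+1}\Big)^{j+1}.
$$

For $0\le s<s_0(\eta)$ the left side is at most $O_\eta(\theta)$, because $\|h_j\|_\infty\le R$. Lemma 1(c) adds $O(\theta\log\theta)=o(\theta^{j+1})$ to the logarithm. Letting $\eta\to0$ proves (6).

*Step 3: (5) and (6) for $j$ imply (5) for $j+1$.* Put $E=\frac{j+1}2s^{(j+2)/(j+1)}$. By (5), there is an orthogonal projection $P$ with

$$
\|h_j-Ph_j\|_\infty\le d^{-E},\qquad\operatorname{rank}P\le d^{O(E^{j/(j+1)})}=d^{o(s)} .
$$

The last equality uses $j(j+2)<(j+1)^2$.

Let $T=W_{j+1}P$, so that $\|T\|_F\le F$ for some $F=d^{o(s)}$. Because $\sigma$ is $1$-Lipschitz, $h_{j+1}$ is within $Rd^{-E}$ of

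$$
\operatorname{diag}(\sigma'(b_{j+1}))\,Th_j+\psi(Th_j).
$$

Put $n=d^s/3$. For large $s$ the first term has rank at most $n$.

For the second term, fix $\eta\in(0,1)$ and choose $\theta=\frac{j+1}2((1-\eta)s)^{1/(j+1)}$. By (6) we may take $K=d^{(1-\eta+o(1))s/2}$ in Lemma 2. Since $\theta=o(s)$, its hypothesis holds for large $s$. That hypothesis also gives $2^{1+\theta}AF^2K^2\le n$. Hence

$$
a_{d^s}(h_{j+1})\le Rd^{-E}+n^{1/2-\theta}.
$$

Finally $\theta s=(1-\eta)^{1/(j+1)}E$, and we let $\eta\to0$. $\square$

For large $s$, the weakest of the bounds (5) with $j\le N$ is the one with $j=N$. Together with (4), this proves the upper bound in Theorem 2.1.

### B.2 Proof of the upper bound in Theorem 2.2

To avoid an induction over the layers, we view the whole network as one equation and apply Lemma 2 to it repeatedly.

**Proposition B.2.** *For every hidden layer of a network in $\mathcal D$, and every $\theta\in\{0,\frac14,\frac24,\dots\}$,*

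$$
|h_j|_\theta\le R^{C\,16^\theta}. \tag{7}
$$

*Proof.* Let $N\le R$ be the depth. Write $h_j=J_jW_jh_{j-1}+y_j$, where $J_j=\operatorname{diag}(\sigma'(b_j))$ and $y_j$ is the nonlinear part of layer $j$. Put $Y'=(y_1,\dots,y_N)$ and $Y=(x,Y')$. Since $\|y_j\|_\infty\le2R$, we have $1\le\|Y\|_\infty\le R^3$.

Unrolling the recursion gives $h_j=L_jY$. Each nonzero block of $L_j$ is the identity or a product $J_jW_j\cdots J_{i+1}W_{i+1}$. Thus $\|L_j\|\le R\sqrt{N+1}\le R^2$. Stack the matrices $W_jL_{j-1}$ into one matrix $T$. Then

$$
Y'=\psi(TY),\qquad\|T\|_F\le F:=R^4 .
$$

Let $K=|Y|_\theta$. We claim that for every $n>0$,

$$
a_{2n}(Y')\le2^{1+\theta}AF^2K^2\,n^{-\theta-1/2}.
$$

If $\sqrt n\ge2^{1+\theta}AFK$, this is Lemma 2. Otherwise it follows from $a_{2n}(Y')\le a_n(Y)\le Kn^{-\theta}$.

Lemma 1(c), applied with exponent $\theta+1/4$, now gives

$$
|Y'|_{\theta+1/4}\le(100(\theta+2))^{\theta+2}AF^2K^2 .
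$$

The input block satisfies $|x|_{\theta+1/4}\le d^{\theta+1/4}$. By subadditivity, $|Y|_{\theta+1/4}$ is at most $2^{\theta+2}$ times the larger of these two bounds. Consequently $u_i=\log_R|Y|_{i/4}$ satisfies

$$
u_0\le3,\qquad u_{i+1}\le2u_i+C(i+1)^2 .
$$

Hence $u_i\le C2^i$, and (7) follows from $h_j=L_jY$. $\square$

Take $\theta=\lfloor\log_2s\rfloor/4$. Then (7) and Lemma 1(b) give $\log_da_{d^{s-1}}(h_j)\le Cs-\theta(s-1)$. With (4), this proves the upper bound in Theorem 2.2.

## C Proof of Theorem 2.3

We use the following result.

**Sparsification theorem** ([4, Theorem 3]). *Let $B_1,\dots,B_m$ be positive semidefinite $n\times n$ matrices with sum $B$, and let $\delta\in(0,1)$. There are weights $y_i\ge0$, of which $O(n/\delta^2)$ are nonzero, such that $B\preceq\sum_iy_iB_i\preceq(1+\delta)B$.*

**Lemma 3.** *Let $0<\varepsilon<1$, $\eta=\varepsilon/(18NR)$, and let $D\ge D'\ge d$ be integers. Consider the networks in $\mathcal S_N$ of depth exactly $N$ for which there are orthogonal projections $P_1,\dots,P_N$ with*

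$$
[W(h_j-P_jh_j)]\le\eta\|W\|\ \text{ for all }W,\qquad\operatorname{rank}P_j\le D'\ (j<N),\qquad\operatorname{rank}P_N\le D .
$$

*Each such network can be pruned to width $CN^2D$ with uniform error at most $\varepsilon$. Any family of such networks has $\varepsilon$-entropy at most*

$$
CN^3D\,(D'+R^2)\log^2(NDR/\varepsilon).
$$

*Here $C$ depends only on $A$.*

*Proof.* Put $P_0=I$, $U_j=\operatorname{range}P_j$, $e_j=h_j-P_jh_j$ and $\sigma_j(u)=\sigma(u+b_j)-\sigma(b_j)$.

*Selecting neurons.* Fix $j$. Let $u_i$ be the $i$-th column of $P_j$, and let $w_i$ be the projection onto $U_{j-1}$ of the $i$-th row of $W_j$. Let $B_i$ be the block-diagonal operator on $U_j\oplus U_{j-1}\oplus\mathbb R^2$ with blocks

$$
u_iu_i^\top,\qquad w_iw_i^\top,\qquad\sup_x\,(e_j(x))_i^2,\qquad\sup_x\,(W_je_{j-1}(x))_i^2 .
$$

Apply the sparsification theorem with $\delta=1/(N+1)$. Set $S_j=\operatorname{diag}(\sqrt{y_i})$ and $\tau=\sqrt{1+\delta}$, so that $\tau^N\le2$. The matrix $S_j$ has at most $n=CN^2D$ nonzero entries, and

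$$
\|S_ju\|\ge\|u\|\quad(u\in U_j),\qquad\|S_jW_jz\|\le\tau\|W_j\|\|z\|\quad(z\in U_{j-1}),
$$

$$
\|S_je_j\|_\infty\le\tau\eta,\qquad\|S_jW_je_{j-1}\|_\infty\le\tau\eta\|W_j\| .
$$

By the first inequality, there is a linear map $G_j$ into $U_j$ with $\|G_j\|\le1$ and $G_jS_ju=u$ on $U_j$. Define

$$
\Gamma_j(z)=G_jS_j\sigma_j(W_jz),\qquad z_0=x,\qquad z_j=\Gamma_j(z_{j-1}),\qquad\tilde f=W_{N+1}z_N+b_{N+1}.
$$

The network $\tilde f$ uses only the neurons selected by the $S_j$. Since $S_j$ is diagonal, $\|S_j(\sigma_j(u)-\sigma_j(u'))\|\le\|S_j(u-u')\|$. Hence $\Gamma_j:U_{j-1}\to U_j$ is $\tau\|W_j\|$-Lipschitz, and it vanishes at zero.

*The pruning error.* We have

$$
z_j-P_jh_j=G_jS_j\big(\sigma_j(W_jz_{j-1})-\sigma_j(W_jh_{j-1})+e_j\big).
$$

Put $\Delta_0=0$ and $\Delta_j=\|z_j-P_jh_j\|_\infty+\eta$ for $j\ge1$. The inequalities above give $\Delta_j\le\tau\|W_j\|\Delta_{j-1}+3\eta$. Therefore

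$$
\|\tilde f-f\|_\infty\le\|W_{N+1}\|\Delta_N\le6NR\eta .
$$

*Counting.* Embed $U_0,\dots,U_{N-1}$ isometrically in $\mathbb R^{D'}$, and extend the maps by composing with the orthogonal projections. Each of the maps $\Gamma_1,\dots,\Gamma_{N-1},W_{N+1}\Gamma_N$ has the form

$$
z\mapsto\sum_{i\le n}v_i\,g_i(\langle\omega_i,z\rangle).
$$

Here $\omega_i=w_i/\|w_i\|$ and $g_i(u)=\sigma_{j,i}(\|w_i\|u)/\|w_i\|$, and neurons with $w_i=0$ are omitted. The coefficients $v_i$ lie in $\mathbb R^{D'}$, or in $\mathbb R$ for the last map. Since $\|w_i\|\le R$ and $\sqrt{y_i}\,\|w_i\|\le\tau R$,

$$
\|v_i\|\le2R^2,\qquad g_i(0)=0,\qquad|g_i^{(k)}|\le k!\,(AR)^{k-1}.
$$

Any composition of consecutive maps is $2R$-Lipschitz, so $\|z_j\|\le2R$. Suppose each map is replaced by one that is within $\eta$ of it on the ball of radius $3R$. By induction and telescoping, the states and the output change by at most $2NR\eta\le R$. In particular the new states stay in that ball.

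For such a replacement it suffices to specify $v_i$, $\omega_i$ and $g_i|_{[-3R,3R]}$ to precision $\eta'=\eta/(CnR^3)$. The two vectors require nets of log-cardinality $CD'\log(R/\eta')$.

For $g_i$, divide the interval into $O(R^2)$ pieces of half-length at most $1/(2AR)$. On each piece use a Taylor polynomial of degree $O(\log(1/\eta'))$ with rounded coefficients. This has log-cardinality at most $CR^2\log^2(R/\eta')$.

There are at most $Nn$ neurons. After rounding $b_{N+1}$ to precision $\eta$, we obtain a cover of the stated size and of radius $9NR\eta=\varepsilon/2$. Moving its centers into the family doubles the radius. $\square$

*Proof of Theorem 2.3.* In both cases $\log_d(1/\eta)=\gamma/2+O(1)$. By Lemma 1(d), the hypothesis of Lemma 3 holds for layer $j$ with rank at most $D_j$, provided that $\theta\ge1$, $D_j\ge1$ and

$$
\log_dD_j\ge\frac{\gamma/2+C+\log_d|h_j|_\theta}{\theta-1/2}.
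$$

For $\mathcal S_N$, take $\theta=\frac{j+1}2(\gamma/j)^{1/(j+1)}$. By (6), $\log_d|h_j|_\theta\le(1+o(1))\gamma/(2j)$. So $\log_dD_j=(1+o(1))\Psi_j(\gamma)$ suffices. Since $\Psi_j=o(\Psi_N)$ for $j<N$, we may take

$$
D=d^{(1+o(1))\Psi_N(\gamma)},\qquad D'=d^{o(\Psi_N(\gamma))}.
$$

For $\mathcal D$, take $\theta=\lfloor\log_2\gamma\rfloor/4$. By (7) we may take $D=D'=d^{O(\gamma/\log\gamma)}$.

The remaining factors in Lemma 3 contribute $O(\log\gamma)$ to the exponent of $d$. Taking the union over the possible depths completes the proof. $\square$

## D Extremal Networks

### D.1 Construction

We use two classical inequalities; see [5]. Kolmogorov's inequality for bounded functions on $\mathbb R$ states that

$$
\|g'\|_\infty\le\tfrac\pi2\|g\|_\infty^{1-1/n}\|g^{(n)}\|_\infty^{1/n}.
$$

Applied to $g=G'$ for a smooth $1$-Lipschitz function $G$, it gives

$$
\|G^{(k)}\|_\infty\ge\big(2\|G''\|_\infty/\pi\big)^{k-1}\qquad(k\ge2). \tag{8}
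$$

Markov's inequality states that $\|P'\|\le n^2\|P\|$ in the sup norm on $[-1,1]$, for polynomials $P$ of degree at most $n$.

**Proposition D.1.** *Let $\nu$ be uniform and $d\ge d_0(\sigma,A)$. Let $k\ge2$ and $N\ge1$ be integers with $q=k^N\le d$, and put*

$$
\delta=(2d)^{-Nkq/2}\,d^{-17q}.
$$

*There are $N$ hidden layers with $\|W_j\|_F\le1/d$, and a subspace $E$ of dimension $\binom dq$, such that*

$$
\|\langle u,h_N\rangle\|_\nu\ge\delta\|u\|\qquad(u\in E).
$$

*Proof. Step 1: approximating a power.* By (8) there is $c_0\in(0,1]$, depending only on $\sigma$, and a point $b$ with $|\sigma^{(k)}(b)|\ge c_0^k$.

On polynomials of degree at most $d^2$, the functional $P\mapsto P^{(k)}(0)/k!$ has norm at most $d^{4k}/k!$ by Markov's inequality. The dual unit ball is the convex hull of the signed point evaluations. Carathéodory's theorem therefore gives at most $2d^2$ nodes $t_l\in[-1,1]$ and weights $\beta_l$ with

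$$
\sum_l\beta_lt_l^i=\mathbf 1_{\{i=k\}}\quad(0\le i\le d^2),\qquad\sum_l|\beta_l|\le d^{4k}/k! .
$$

For $0<r\le1/(4kA)$ define

$$
Q_r(u)=\frac{k!}{\sigma^{(k)}(b)\,r^k}\sum_l\beta_l\big(\sigma(b+rt_lu)-\sigma(b)\big).
$$

By Taylor's formula and (2), for $|u|\le2k$,

$$
|Q_r(u)-u^k|\le\Big(\frac{d^4}{c_0r}\Big)^k(2kAr)^{d^2+1}\le\zeta:=\Big(\frac{4kAd^4}{c_0}\Big)^k2^{-d^2}. \tag{9}
$$

*Step 2: the layers.* We construct $h_j$, together with a matrix $\Lambda_j$ and a number $\lambda_j\ge\max(1,\|\Lambda_j\|)$, so that $y_j=\Lambda_jh_j$ approximates $x^{\otimes k^j}$. Start with $\Lambda_0=I$ and $\lambda_0=1$. Given $y=y_{j-1}$, set

$$
r_j=\big(4kAd^2(2d)^{k^j/2}\lambda_{j-1}\big)^{-1}.
$$

For each of the $d^{k^j}$ tuples $a=(a_1,\dots,a_k)$ of coordinates of $y$, define

$$
(y_j)_a=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\;Q_{r_j}\Big(\sum_{i=1}^k\epsilon_iy_{a_i}\Big). \tag{10}
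$$

With $u^k$ in place of $Q_{r_j}(u)$, the right side would equal $y_{a_1}\cdots y_{a_k}$, by polarization.

Formula (10) is a linear image $\Lambda_jh_j$ of one hidden layer with neurons indexed by $(a,\epsilon,l)$. There are at most $2d^2(2d)^{k^j}$ neurons, and each incoming row has norm at most $r_jk\lambda_{j-1}$. Hence $\|W_j\|_F\le1/d$.

The rows of $\Lambda_j$ have disjoint supports. Their $\ell_1$ norms are at most $\lambda_j:=(d^4/(c_0r_j))^k$, so $\|\Lambda_j\|\le\lambda_j$. For $d\ge4A/c_0$, using $k\le d$,

$$
\frac{\log\lambda_j}{k^j}\le\frac{\log\lambda_{j-1}}{k^{j-1}}+\frac k2\log(2d)+\frac{8\log d}{k^{j-1}} .
$$

Summing over $j$ gives $\lambda_N\le(2d)^{Nkq/2}d^{16q}$.

*Step 3: the error.* Let $\Delta_j=\|y_j-x^{\otimes k^j}\|_\infty$, so $\Delta_0=0$. If $\Delta_{j-1}\le1/k$, then $\|y_{j-1}\|_\infty\le1+1/k$. So (9) applies in (10), and

$$
\Delta_j\le d^{q/2}\zeta+k(1+1/k)^{k-1}\Delta_{j-1}\le d^{q/2}\zeta+3k\Delta_{j-1}.
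$$

Since $k\le q\le d$ and $(3k)^N\le q^3$, we have $N(3k)^Nd^{q/2}\zeta\le e^{O(d\log d)}2^{-d^2}$. For $d\ge d_0$, induction gives $\Delta_j\le\frac12(3d)^{-q/2}\le1/k$ for all $j\le N$.

*Step 4: the subspace.* The $\binom dq$ multilinear monomials of degree $q$ are orthogonal in $L_2(\nu)$. Each has squared norm

$$
\frac1{d(d+2)\cdots(d+2q-2)}\ge(3d)^{-q}.
$$

Let $v\in(\mathbb R^d)^{\otimes q}$ be supported on strictly increasing multi-indices, and put $u=\Lambda_N^\top v$. Then

$$
\|\langle u,h_N\rangle\|_\nu=\|\langle v,y_N\rangle\|_\nu\ge\tfrac12(3d)^{-q/2}\|v\|\ge\delta\|u\| .
$$

The middle inequality also shows that $v\mapsto u$ is injective. Its image is the required subspace. $\square$

**Remark 1.** If $|\sigma^{(k)}(0)|\ge c_0^k$, we may take $b=0$. Since $\sum_l\beta_l=0$, each $\Lambda_j$ annihilates constant vectors, so the construction is then an MLP without biases. This condition holds for odd $k$ for tanh, the logistic function, sine and erf. It holds for even $k$ for softplus, Swish and GELU. Restricting $k$ to one parity, and using $k=3$ in place of $k=2$, does not affect the conclusions of Sec. D.2 and Sec. E.2.

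### D.2 Proof of the lower bounds in Theorems 2.1 and 2.2

The network of Proposition D.1 belongs to $\mathcal W_N$ for every output vector of norm at most $1/2$. By the min-max principle, $\mu_m(\mathcal W_N)\ge\delta^2$ whenever $m\le\binom dq$. We also have

$$
\log_d\delta^{-2}=Nk^{N+1}\log_d(2d)+34k^N,\qquad q(1-\log_dq)\le\log_d\binom dq\le q. \tag{11}
$$

For Theorem 2.1, fix $\eta>0$ and take $k=\lceil((1+\eta)s)^{1/N}\rceil$. Since $\log s=o(\log d)$, eventually $q\le d$ and $\binom dq\ge d^s$. By (11),

$$
\log_d\delta^{-2}=(1+o(1))\,N\big((1+\eta)s\big)^{1+1/N}.
$$

Now let $\eta\to0$.

For Theorem 2.2, take $k=2$ and choose $N$ so that $2s\le q=2^N<4s$. For $C\le s\le d^{1/3}$ we have $q\le\sqrt d$, and hence $\binom dq\ge d^s$. Moreover $\mathcal W_N\subset\mathcal D$ and $\log_d\delta^{-2}=O(s\log s)$. $\square$

## E Statistical Bounds

### E.1 Proof of Theorem 3.1

This is a standard argument, which we include because the covering scale affects the leading constant. Put $B=2R$ and $\varepsilon=\ell^{-1/2}$. Let $\mathcal G\subset\mathcal F$ be a minimal sup-norm $\varepsilon$-net. Define

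$$
L_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2 .
$$

Write $P$ and $P_\ell$ for the population and empirical means, and $Z(f)=(P-P_\ell)L_f$. Note that $PL_f=\|f-f_\rho\|_\nu^2$.

*On the net.* Let $\lambda=1/(16B^2)$. Integrating over the noise, and using $e^{-u}\le1-\frac78u$ for $0\le u\le\frac14$,

$$
\mathbb Ee^{-\lambda L_g}=\mathbb Ee^{-(\lambda-2\lambda^2)(g-f_\rho)^2}\le1-\tfrac34\lambda PL_g .
$$

Thus $\mathbb E\exp(\lambda\ell(\frac34PL_g-P_\ell L_g))\le1$ for each $g$. By Jensen's inequality,

$$
\mathbb E\max_{g\in\mathcal G}\big(\tfrac34PL_g-P_\ell L_g\big)\le\frac{16B^2H(\mathcal F,\varepsilon)}\ell .
$$

*Off the net.* We have $|L_f-L_g|\le(4B+2|\xi|)\|f-g\|_\infty$. So $Z$ has sub-Gaussian increments for the metric $CB\ell^{-1/2}\|f-g\|_\infty$. Dudley's inequality [18, Cor. 2.2.8] gives

$$
\mathbb E\sup_{\|f-g\|_\infty\le\varepsilon}|Z(f)-Z(g)|\le\frac{CB}{\sqrt\ell}\int_0^\varepsilon\sqrt{H(\mathcal F,u)}\,du .
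$$

Apply Theorem 2.3 with $\Phi=(1+\eta)\Psi_N$ for a fixed $\eta>0$, or with $\Phi(\gamma)=C\gamma/\log\gamma$. For large $\gamma$ these functions have slope at most $1/2$. Hence $H(\mathcal F,u)\le d^{\Phi(\gamma)}\varepsilon/u$ for $u\le\varepsilon$, and the integral is at most $2\varepsilon\,d^{\Phi(\gamma)/2}$.

*Conclusion.* Let $\hat g\in\mathcal G$ be within $\varepsilon$ of $\hat f$. Since $PL_{\hat g}\le2PL_{\hat f}+2\varepsilon^2$,

$$
\begin{aligned}
PL_{\hat f}&=2P_\ell L_{\hat f}+2Z(\hat f)-PL_{\hat f}\\
&\le2P_\ell L_{\hat f}+2\big(Z(\hat f)-Z(\hat g)\big)+2\big(\tfrac34PL_{\hat g}-P_\ell L_{\hat g}\big)+\varepsilon^2 .
\end{aligned}
$$

Also $\mathbb EP_\ell L_{\hat f}\le\inf_{\mathcal F}PL_f+1/\ell$. Taking expectations gives

$$
\mathbb E\,PL_{\hat f}\le2\inf_{\mathcal F}PL_f+CR^2d^{\Phi(\gamma)}/\ell .
$$

The factor $CR^2$ adds $O(1)$ to the exponent of $d$, and $\eta$ is arbitrary. $\square$

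### E.2 Proof of Theorem 3.2

Let $\nu$ be uniform. By Proposition D.1, $\mathcal W_N$ contains the $L_2(\nu)$-ball of radius $\delta/2$ in a function space of dimension $M=\binom dq$. Take an orthonormal basis $\phi_1,\dots,\phi_M$ of this space, and put $t^2=\frac14\min(1/\ell,\delta^2/M)$.

The $2^M$ functions $t\sum_i\pm\phi_i$ all lie in $\mathcal W_N$. If two of them differ in one sign, the Kullback–Leibler divergence between the laws of the samples is $2\ell t^2\le1/2$. Assouad's lemma [17, Thm. 2.12] then says that every estimator of the signs makes at least $cM$ errors in expectation for some sign vector. Each error costs at least $t^2$ in squared norm. Hence

$$
\mathfrak R_\ell(\mathcal W_N)\ge c\min(M/\ell,\ \delta^2),
$$

with $c$ an absolute constant.

For fixed $N$ and $\eta\in(0,1)$, take $k=\lfloor(1-\eta)(\gamma/N)^{1/(N+1)}\rfloor$. Then $q\le\gamma^{N/(N+1)}\le d$. By (11), $M/\delta^2\le d^\gamma=\ell$ for large $\gamma$, uniformly over $d\ge\gamma$. Therefore

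$$
\log_d\big(\ell\,\mathfrak R_\ell(\mathcal W_N)\big)\ge k^N\Big(1-\frac N{N+1}\log_d\gamma\Big)-O(1).
$$

Letting $\eta\to0$ gives the first claim.

For $\mathcal D$, take $k=2$, and let $q=2^N$ be the largest power of two with $39q\log_2q\le\gamma$. Then (11) gives $M/\delta^2\le\ell$. Also $c\gamma/\log\gamma\le q\le\sqrt d$, so $M\ge d^{q/2}$. Since $\mathcal W_N\subset\mathcal D$, the second claim follows. $\square$

## F Proof of Proposition 4.1

Let $c_1=\|\sigma''\|_\infty/(12A^2)$, which is at most $1/6$. For $w\in S^{d-1}$ consider

$$
f_w(x)=\tfrac12\big(\sigma(b+r\langle w,x\rangle)-\sigma(b)\big).
$$

For $r=1/2$ this network lies in $\mathcal W_1$. For $r=c_1\sqrt d$ it lies in $\mathcal S_1\cap\mathcal D$. For large $d$, both choices satisfy $r\le c_1\sqrt d$.

**Harmonic coefficients.** Let $(Y_{k,l})_{l\le\alpha_k}$ be an $L_2(\nu)$-orthonormal basis of the spherical harmonics of degree $k$. The Funk–Hecke and Rodrigues formulas [1] give $f_w=\sum_{k,l}\lambda_kY_{k,l}(w)Y_{k,l}$, where for $k\ge1$

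$$
\lambda_k=\frac{r^k\,\mathbb E\,\sigma^{(k)}(b+rt)}{2\,d(d+2)\cdots(d+2k-2)} .
$$

Here $t$ is one coordinate of a uniform point on $S^{d+2k-1}$, so $\mathbb E|t|\le d^{-1/2}$.

Fix $2\le k\le d$. The function $G(b)=\mathbb E\sigma(b+rt)$ is $1$-Lipschitz, and

$$
\|G''-\sigma''\|_\infty\le6A^2r/\sqrt d\le\|\sigma''\|_\infty/2 .
$$

By (8) we can therefore choose $b$ so that $|\lambda_k|\ge(cr/d)^k$.

**Average risk.** Take $w$ uniform on the sphere. Conditionally on the inputs, the risk of $\hat f=\sum_iy_i\varphi_i$, averaged over $w$, equals

$$
\sum_{k',l}\lambda_{k'}^2\Big\|\sum_iY_{k',l}(x_i)\varphi_i-Y_{k',l}\Big\|_\nu^2+\sum_i\|\varphi_i\|_\nu^2 .
$$

Discard the terms with $k'\ne k$. What remains is the average risk of the same estimator under the prior $f=\lambda_k\sum_lg_lY_{k,l}$, with $g_l$ independent standard Gaussians. It is at least the Bayes risk for that prior.

Write $\mathbf Y=(Y_{k,l})_l$. By Jensen's inequality, as in [11], the expected Bayes risk satisfies

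$$
\mathbb E\operatorname{Tr}\Big(\lambda_k^{-2}I+\sum_i\mathbf Y(x_i)\mathbf Y(x_i)^\top\Big)^{-1}\ge\frac{\alpha_k}{\lambda_k^{-2}+\ell}.
$$

Multilinear monomials are harmonic, so $\alpha_k\ge\binom dk\ge(d/k)^k$.

**Choice of degree.** Take $k=\lfloor\log\ell/(2\log(d/(cr)))\rfloor$. Then $\lambda_k^{-2}\le\ell$, $k\to\infty$ and $\log k=o(\log d)$. The worst-case risk is thus at least $d^{(1-o(1))k}/(2\ell)$.

For $r=1/2$ we have $k=(1+o(1))\gamma/2$, which gives $\ell^{-1/2-o(1)}$. For $r=c_1\sqrt d$ we have $k=(1+o(1))\gamma$, which gives $\ell^{-o(1)}$. $\square$
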